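# Sharp False Discovery Rate Bounds for Statistical Pattern Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scott, Bellala and Willett bounded the error of the empirical false discovery rate (FDR), uniformly over a countable class of classifiers, in terms of a codelength. Later extensions to VC classes determine this error at best up to constant factors, and only for the hardest classes. We identify the quantity that replaces the codelength for each individual class. It is $L=\log S(dn/k)$, where $n$ is the sample size, $k$ is the number of discoveries, $d$ is the VC dimension, and $S$ is a shatter coefficient that discounts each labeling by a factor of two per discovery. We prove a finite sample bound with leading term $\sqrt{L/(2k)}$. We then show that, whenever $L/d\to\infty$ and $k\ge d$, the minimax error over all estimators is asymptotic to $\frac12\sqrt{1-e^{-2L/k}}$. The same quantity gives the exact threshold for finding a classifier whose FDR is below a prescribed level.

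**Keywords and phrases:** False discovery rate, uniform deviation bound, shallow-cell complexity, exact minimax constant.

## 1. Introduction

A classifier used for screening is judged by the items it flags, since each of them must be followed up. The relevant error is the fraction of flagged items that are negative, called the false discovery rate. Useful screening rules often flag a small part of the population. Their FDR must then be estimated from a few training points, which are the same points that were used to select the rule.

Scott, Bellala and Willett [21] gave a distribution-free analysis of this problem. Their Theorem 1 concerns a countable class with codelengths $[\![h]\!]$. It states that, with probability at least $1-\delta$, every classifier $h$ satisfies

$$
|\mathcal R_D(h)-\widehat{\mathcal R}_D(h)|\le\sqrt{\frac{[\![h]\!]\log 2+\log(2/\delta)}{2k}},\tag{1}
$$

where $k$ is the number of discoveries that $h$ makes on the training sample. They asked for an extension to uncountable classes. One follows from a theorem of Balsubramani, Dasgupta, Freund and Moran [4], which gives a bound of order $\sqrt{(d\log n+\log(1/\delta))/k}$ in VC dimension $d$. That bound gives up the constant in (1), grows with $n$, and treats all classes of the same dimension alike.

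In this paper we determine the best possible penalty, to first order, class by class. We prove a finite sample bound with the same leading constant as (1), in which the codelength is replaced by the logarithm of a *discounted* shatter coefficient. We show that no estimator can improve on the resulting error, and that the bound leads to an optimal rule for controlling FDR. For example, for halfspaces in $\mathbb R^\nu$ with $\nu\ge2$ fixed, the optimal error is asymptotic to

$$
\sqrt{\frac{\lfloor \nu/2\rfloor\log(n/k)}{2k}}
$$

when $n/k\to\infty$ and $k/\log(n/k)\to\infty$. The coefficient is about half of the VC dimension $\nu+1$.

### 1.1. Notation

The training data $(X_i,Y_i)_{i=1}^n$ are independent draws from an unknown distribution $\mathbf P$ on $\mathcal X\times\{0,1\}$. We identify a classifier $h$ with the set on which it equals one, and write $\mathbf P(h)=\mathbf P(X\in h)$. Put

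$$
n_D(h)=\#\{i:X_i\in h\},\qquad \mathcal R_D(h)=\mathbf P(Y=0\mid X\in h),\qquad \widehat{\mathcal R}_D(h)=\frac{\#\{i:X_i\in h,\ Y_i=0\}}{n_D(h)}.
$$

As in [21], a rate with zero denominator is $\infty$. The false nondiscovery rate (FNDR) $\mathcal R_{ND}(h)=\mathbf P(Y=1\mid X\notin h)$ is the FDR of the complement of $h$ with the labels exchanged. Our deviation bounds therefore apply to it through the class of complements.

Let $\mathcal H$ be a class of VC dimension $d$, with $1\le d<\infty$. For a finite set $F\subset\mathcal X$, the members of $\mathcal H|_F=\{h\cap F:h\in\mathcal H\}$ are called *patterns*. The *discounted shatter coefficient* is

$$
S(m):=\max_{|F|\le m}\ \sum_{v\in\mathcal H|_F}2^{-|v|},\qquad m\in[0,\infty).
$$

It is nondecreasing, and Sauer's lemma gives $S(m)\le(em/d)^d$ for $m\ge d$. Let $\mathfrak s$ be the supremum of $|F|$ over those $F$ for which every singleton of $F$ is a pattern. If $\mathfrak s=\infty$, then $S(m)\ge\lfloor m\rfloor/2$.

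We write $\mathrm{kl}(q\|r)$ for the Kullback–Leibler divergence between Bernoulli distributions. Constants in $O(\cdot)$ are absolute unless stated otherwise. We assume that the set of $(x_1,\dots,x_m)$ on which a given pattern occurs is measurable.

### 1.2. Related Concepts

Besides [4], uniform bounds for conditional means were obtained by Tosh and Hsu [22], in terms of the ordinary shatter coefficient at $2n$ points. Vemuri and Srebro [23] treat predictive values at data-dependent thresholds. Portier [19] has recently sharpened the relative VC inequalities, also with the ordinary shatter coefficient. Alexander [2] and Giné and Koltchinskii [14] obtain localized ratio bounds through the capacity of a class under a given distribution. The number $\mathfrak s$ is the star number of Hanneke and Yang [15] centered at the empty classifier, and star numbers are known to control such capacities. To our knowledge, none of these works identifies the optimal distribution-free constant for a general class.

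The coefficient $S$ is a smoothed form of the shallow-cell complexity of computational geometry [5, 6]. That notion has been used to bound packings [11, 18], relative approximations [12] and $\epsilon$-nets [17]. Our Lemma 2 is a variant of the shallow packing lemma, proved by Dudley's sampling argument [9]. The use of a very large ghost sample to preserve the exponent goes back to Devroye [8]. Conditioning on the number of discoveries is the device of [21].

### 1.3. Connections to Scan Statistics

Penalties with leading term $\sqrt{2\log(n/k)}$ standard deviations are known to be optimal when scanning over intervals, boxes and similar shapes [3, 10, 24]. Those results rely on the geometry of the shapes. For an abstract class, overlaps between sets can make the union bound loose [1].

Our lower bounds show that it is tight to first order under a least favorable distribution. We arrange the patterns in a tree, and give each level a probability mass proportional to its entropy. This is analogous to the case in which Derrida's generalized random energy model [7] behaves like independent energies.

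### 1.4. Overview

Section 2 proves the deviation bound, and Section 3 finds the exact minimax error. Section 4 records the consequence for consistency. Section 5 finds the threshold for FDR control, and Section 6 concludes.

## 2. Uniform Deviation Bounds

Fix $\delta\in(0,1)$ and a reference count $k_0\in[1,n]$. For $1\le k\le n$ define

$$
A_k:=\log S\Big(\frac{dn}{k}\Big)+\log\Big(1+\Big|\log\frac{k}{k_0}\Big|\Big)+\log\frac1\delta,\qquad u_k:=2+\frac{A_k}{d},\qquad t_k:=A_k+Cd\log u_k .
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\mathcal H$, $n$ and $\mathbf P$, the following holds with probability at least $1-\delta$. For every $h\in\mathcal H$ with $k=n_D(h)\ge1$,*

$$
|\mathcal R_D(h)-\widehat{\mathcal R}_D(h)|\le\sqrt{\frac{t_k}{2k}},\tag{2}
$$

*and there exist $q,r\in[0,1]$ such that*

$$
k\,\mathrm{kl}(q\|r)\le t_k,\qquad |q-\widehat{\mathcal R}_D(h)|\le\frac1{u_k},\qquad \big|\mathcal R_D(h)-\widehat{\mathcal R}_D(h)-(r-q)\big|\le\sqrt{\frac{d}{u_kk}}.\tag{3}
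$$

*If $\mathbf P(h)=0$, these statements hold with any number in $[0,1]$ in place of $\mathcal R_D(h)$.*

We always have $t_k=O(A_k+d)$, and $t_k\sim A_k$ when $A_k/d\to\infty$. With $k_0=n$, Sauer's lemma gives $t_k=O(d\log(en/k)+\log(1/\delta))$, so (2) is never of larger order than the bound from [4]. Statement (3) is a Chernoff form of (2), and it is sharper when the FDR is far from $1/2$. The last sentence of the theorem is needed because an uncountable class may contain a null set that meets the sample.

*Proof.* We first prove two counting lemmas. In both, $V$ is the family of subsets of $[m]=\{1,\dots,m\}$ that $\mathcal H$ cuts out on points $x_1,\dots,x_m$, which may repeat. A *$p$-random* subset contains each element independently with probability $p$.

**Lemma 1.** *For $0<\pi\le1$, we have $\sum_{v\in V}e^{-\pi|v|}\le(6/\pi)^dS(4\pi m)$.*

*Proof.* Deleting repeated points can only increase the left side, so assume the points are distinct.

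Let $\mathcal W$ be a family of VC dimension at most $d$ on at most $m$ points, viewed as a set of binary vectors. We use the monomial proof of Sauer's lemma (cf. [13]). Any $d+1$ coordinates miss some pattern. The indicator of that pattern vanishes on $\mathcal W$, which expresses the product of these coordinates through monomials of lower degree. Hence the functions on $\mathcal W$ have a basis of $|\mathcal W|$ monomials of degree at most $d$.

The basis monomials whose variables lie in a set $J$ are linearly independent functions of the trace on $J$. There are therefore at most $|\mathcal W|_J|$ of them. Let $J$ be $\pi$-random. For $|B|\le d$, Markov's inequality gives $\Pr(B\subset J,\ |J|\le d+2\pi m)\ge\pi^d/2$. Thus

$$
\mathbf E\big[\,|\mathcal W|_J|\ \mathbf 1_{\{|J|\le d+2\pi m\}}\big]\ge\pi^d|\mathcal W|/2.\tag{4}
$$

Now place each point independently in $T$, in $J$, or in neither, the first two with probability $\pi/(1+\pi)$ each. Given $T$, the set $J$ is a $\pi$-random subset of its complement. Let $V_T=\{v\in V:v\cap T=\emptyset\}$. By Markov's inequality again,

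$$
\Pr(v\in V_T,\ |T|\le2\pi m)\ge\tfrac12(1+\pi)^{-|v|}\ge\tfrac12e^{-\pi|v|}.
$$

Applying (4) to $V_T$ gives

$$
\mathbf E\big[\,|V_T|_J|\ \mathbf 1_{\{|T\cup J|\le d+4\pi m\}}\big]\ge\frac{\pi^d}{4}\sum_{v\in V}e^{-\pi|v|}.
$$

Given $I=T\cup J$, the set $T$ is a uniform subset of $I$, and $|V_T|_J|$ counts the patterns on $I$ that avoid $T$. Its conditional mean is $\sum_{v\in V|_I}2^{-|v|}\le S(|I|)$. So the left side is at most $S(d+4\pi m)$.

Finally, adding a point multiplies the discounted count by at most $3/2$. Hence $S(d+4\pi m)\le(3/2)^dS(4\pi m)$, and $4(3/2)^d\le6^d$. $\square$

Two consequences will be used repeatedly. Taking $\pi=1/(4c)$ gives

$$
S(cm)\le(24c)^dS(m),\qquad c\ge1.\tag{5}
$$

Taking $\pi=1/4$ shows that patterns with more than $10d$ elements contribute at most $24^de^{-10d(\log2-1/4)}S(m)\le S(m)/2$ to the sum defining $S(m)$. Hence, for a set $F$ attaining $S(m)$,

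$$
S(m)/2\le\#\{v\in\mathcal H|_F:|v|\le10d\}\le2^{10d}S(m).\tag{6}
$$

**Lemma 2.** *Let $b\ge d$, $0<\gamma\le1$ and $L\ge\log S(dm/b)$. Suppose the members of $\mathcal W\subset V$ have size at most $b$, and any two differ in more than $\gamma b$ elements. Then, for an absolute constant $C_1$,*

$$
\log|\mathcal W|\le L+d\log\big(C_1(1+L/d)/\gamma^2\big).
$$

*Proof.* Let $N=|\mathcal W|\ge1$ and $p=\min\{1,(d+\log4N)/(\gamma b)\}$, so that $pb\ge d$. Let $I$ be $p$-random. For each $v\in\mathcal W$, each of the following events has probability at most $1/4$:

- another member of $\mathcal W$ agrees with $v$ on $I$;
- $|v\cap I|>4pb$;
- $|I|>4pm$.

So some $I$ with $|I|\le4pm$ carries at least $N/4$ patterns of size at most $4pb$. Lemma 1 with $\pi=d/(16pb)$ yields $N/4\le e^{d/4}(96pb/d)^de^L$.

For $x=(\log N)/d$, this implies

$$
x\le L/d+\log\big((1+x)/\gamma\big)+O(1).
$$

Since $\log(1+x)\le1+x/2$, we get $1+x=O((1+L/d)/\gamma)$. Substituting this into the right side proves the claim. $\square$

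The next lemma treats one range of values of $n_D(h)$.

**Lemma 3.** *There is an absolute constant $u_*$ with the following property. Let $K\ge1$ and $0<\beta<1$. Put $L=\log S(dn/K)$ and $A=L+\log(1/\beta)$, and let $u\ge\max\{u_*,A/d\}$. With probability at least $1-8\beta$, every $h\in\mathcal H$ with $K/2<k=n_D(h)\le K$ admits $q,r\in[0,1]$ such that*

$$
k\,\mathrm{kl}(q\|r)\le A+45d\log u,\qquad |q-\widehat{\mathcal R}_D(h)|\le\frac1u,\qquad \big|\mathcal R_D(h)-\widehat{\mathcal R}_D(h)-(r-q)\big|\le\sqrt{\frac d{uK}}.
$$

*Null classifiers are treated as in Theorem 1.*

*Proof.* Throughout, $u_*$ is taken sufficiently large.

Suppose first that $K\le\max\{32d,A/\log u\}$. Then $K\le du$, so $\eta:=\min\{1/2,\sqrt{d/(uK)}\}\ge1/u$. Take $q=\widehat{\mathcal R}_D(h)$, and let $r$ be the point of $[\eta,1-\eta]$ nearest to $\mathcal R_D(h)$. Then $k\,\mathrm{kl}(q\|r)\le K\log u\le A+32d\log u$. This works for any value of $\mathcal R_D(h)$ in $[0,1]$.

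From now on, $K\ge32d$ and $K\log u\ge A$.

*Step 1: a large ghost sample.* Let $M=\lceil u^{16}\rceil$. Draw $m=Mn$ observations from $\mathbf P$, and take as training sample those indexed by a uniform $n$-subset $I\subset[m]$. In Steps 1–3 we condition on the $m$ observations, so that only $I$ is random.

For $v\in V$ let $N(v)=|v\cap I|$. Let $\rho(v)$ and $q(v)$ be the fractions of zero labels in $v$ and in $v\cap I$. Chernoff bounds for sampling with replacement also hold without replacement [16, Theorem 4], and we use them freely.

Put $\pi=d/(4MK)$. By Lemma 1 and $K\ge32d$,

$$
e^d\sum_{v\in V}e^{-\pi|v|}\le e^L(24eMK/d)^d\le e^LM^{K/16}.\tag{7}
$$

In particular, at most $e^LM^{K/16}$ patterns have $|v|\le\sqrt MK$. Each of them has $N(v)>K/2$ with probability at most $(2e/\sqrt M)^{K/2}\le M^{-K/8}$. The total probability is at most $e^Lu^{-K}\le\beta$.

Next put $b=uMK$. If $|v|>b$, then

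$$
\Pr(N(v)\le K)\le e^{K-|v|/(2M)}\le e^{K-uK/4}e^{-\pi|v|}.
$$

By (7), these probabilities also sum to at most $e^Lu^{-K}\le\beta$. So, outside an event of probability $2\beta$, every pattern with $K/2<N(v)\le K$ belongs to

$$
V':=\{v\in V:\sqrt MK<|v|\le b\}.
$$

*Step 2: a net.* For $j\ge0$ let $\Delta_j=4^{-j}Ku^{-4}$. Let $G_j$ be a maximal subset of $V'$ with pairwise Hamming distances greater than $\Delta_j$. Lemma 2 gives

$$
\log|G_j|\le L+44d\log u+3dj.
$$

Set $t=A+44d\log u$, and note that $t\le2du$. Given $N(g)$, the set $g\cap I$ is a uniform sample from $g$. The Chernoff bound and a union bound show that, outside an event of probability $2\beta$,

$$
N(g)\,\mathrm{kl}(q(g)\|\rho(g))\le t\qquad\text{for all }g\in G_0\text{ with }N(g)\ge1.\tag{8}
$$

*Step 3: chaining.* Define $f_v(i)=\mathbf 1_{\{i\in v\}}(\mathbf 1_{\{Y_i=0\}}-\rho(v))$ and

$$
\xi(v)=\sum_{i\in I}f_v(i)=N(v)\big(q(v)-\rho(v)\big).
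$$

Summing $\mathbf 1_{\{Y_i=0\}}-\rho(v')$ over $v$ and over $v'$, and subtracting, shows that

$$
|v|\,|\rho(v)-\rho(v')|\le|v\triangle v'|.\tag{9}
$$

It follows that $\|f_v-f_{v'}\|_2^2\le2|v\triangle v'|$.

We may generate $I$ by partitioning $[m]$ at random into $n$ groups of size $M$ and choosing one index uniformly from each group. Given the partition, $\xi(v)-\xi(v')$ is a sum of independent terms with total mean zero. Their squared ranges add up to at most $8|v\triangle v'|$. Hoeffding's inequality gives

$$
\Pr(|\xi(v)-\xi(v')|>x)\le2\exp\Big(-\frac{x^2}{4|v\triangle v'|}\Big).
$$

For $j\ge1$, link each member of $G_j$ to a member of $G_{j-1}$ within distance $\Delta_{j-1}$. Outside an event of probability $\sum_{j\ge1}2\beta e^{-dj}\le2\beta$, every such link changes $\xi$ by at most $2\sqrt{\Delta_{j-1}(t+4dj)}$. Since $G_j=V'$ for large $j$, every $v\in V'$ then has an ancestor $g\in G_0$ with

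$$
|v\triangle g|\le2Ku^{-4},\qquad|\xi(v)-\xi(g)|=O(u^{-3/2}\sqrt{dK}).
$$

Let $\Omega$ be the event that none of the exceptions above occurs, so that $\Pr(\Omega)\ge1-6\beta$. On $\Omega$, consider $v$ with $K/2<k=N(v)\le K$. Let $g$ be its ancestor, and put $q=q(g)$ and $r=\rho(g)$.

We have $N(g)=k(1+O(u^{-4}))$, so (8) gives $k\,\mathrm{kl}(q\|r)\le t+d$. Pinsker's inequality then gives $|q-r|=O(\sqrt{du/K})$. The argument for (9), applied to $v\cap I$ and $g\cap I$, gives $|q(v)-q|\le4u^{-4}$. Dividing the bound on $\xi(v)-\xi(g)$ by $k$, we obtain

$$
\rho(v)-q(v)=r-q+O(u^{-3/2}\sqrt{d/K}).\tag{10}
$$

*Step 4: removing the ghost sample.* Now condition on $I$ and the training sample instead. By Markov's inequality, with probability at least $1-8\beta$ the conditional probability of $\Omega$ exceeds $1/4$. Fix such a training sample, and fix $h$ with $K/2<k=n_D(h)\le K$.

Let $v$ be the pattern of $h$, so that $q(v)=\widehat{\mathcal R}_D(h)$. Let $m'$ be the number of ghost observations in $h$, and let $f'$ of them have label zero. On $\Omega$ we have $m'\ge u^8K/2$. This forces $\mathbf P(h)>0$.

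By Chebyshev's inequality, $|f'-m'\mathcal R_D(h)|\le\sqrt{m'}$ with conditional probability at least $3/4$. So some ghost sample satisfies both this inequality and $\Omega$. For that sample, the identity

$$
m'\big(\rho(v)-\mathcal R_D(h)\big)=f'-m'\mathcal R_D(h)+k\big(q(v)-\rho(v)\big)
$$

and (10) give $|\rho(v)-\mathcal R_D(h)|=O(u^{-4}\sqrt{d/K})$. Combining this with (10) proves the lemma. $\square$

To finish the proof of the theorem, consider the intervals $(K/2,K]$ with $K=2^ik_0$, $i\in\mathbb Z$, that meet $\{1,\dots,n\}$. Apply Lemma 3 to each, with

$$
\beta_i=\frac{c\,\delta}{(1+|i|)\log^2(2+|i|)},
$$

where the absolute constant $c$ makes $8\sum_i\beta_i\le\delta$.

For $k$ in the $i$th interval, $1+|i|$ and $1+|\log(k/k_0)|$ agree up to constant factors. Using (5) and $\log(1+A_k)\le d\log u_k$, we find

$$
A_k-O(d)\le A\le A_k+O(d\log u_k).
$$

Take $u$ to be a large constant multiple of $2+A/d$. Then $u_k\le u=O(u_k)$, and Lemma 3 gives (3) with some $t'=A_k+O(d\log u_k)$ in place of $t_k$.

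Pinsker's inequality now bounds the left side of (2) by $(\sqrt{t'}+\sqrt{2d/u_k})/\sqrt{2k}$. Since $t'=O(du_k)$, the square of the numerator is $t'+O(d)$. This is at most $t_k$ for large enough $C$. $\square$

The penalty in (1) does not involve $n$. An example in [4] shows that this feature can fail for VC classes. Theorem 1 tells us exactly when it survives.

**Corollary 1.** *Fix $\delta\in(0,1)$. Call $\psi$ admissible if, for all $n$ and $\mathbf P$, with probability at least $1-\delta$,*

$$
|\mathcal R_D(h)-\widehat{\mathcal R}_D(h)|\le\psi(n_D(h))\quad\text{for all }h\in\mathcal H\text{ with }\mathbf P(h)>0\text{ and }n_D(h)\ge1.
$$

*If $\mathfrak s<\infty$, there is an admissible $\psi$ with $\psi(k)\sim\sqrt{(\log\log k)/(2k)}$. If $\mathfrak s=\infty$, every admissible $\psi$ is at least one everywhere.*

*Proof.* Let $\mathfrak s<\infty$, and consider the patterns of size at most $10d$ on a finite set. In a minimal subfamily with the same union, each member has a point of its own. So the union has at most $10d\mathfrak s$ points. Sauer's lemma and (6) give $S(m)\le2(10e\mathfrak s)^d$ for all $m$. Now apply (2) with $k_0=1$.

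Let $\mathfrak s=\infty$, and suppose $\psi(k)<r<1$ for some $k$. Take $X$ uniform on $n$ points whose singletons are patterns, with $\mathbf P(Y=0\mid X)=r$. Count the points observed exactly $k$ times, always with label one. This count has mean of order $n$. It changes by at most two when one observation changes, so its variance is $O(n)$. It is therefore positive with probability tending to one, and any such point gives a deviation of $r$. $\square$

For thresholds on the line, the constant in the first statement is optimal. This follows from the law of the iterated logarithm, applied to fair labels read in the order of the features.

## 3. Minimax Optimality

We now compare Theorem 1 with arbitrary estimators. Fix $\delta\in(0,1/2)$. Let $W(\mathcal H,n,k)$ be the infimum of those $w$ for which some estimator $\widetilde{\mathcal R}$ satisfies, for every $\mathbf P$,

$$
\Pr\Big(|\widetilde{\mathcal R}(h)-\mathcal R_D(h)|\le w\ \text{ for all }h\in\mathcal H\text{ with }n_D(h)\ge k,\ \mathbf P(h)>0\Big)\ge1-\delta .
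$$

**Theorem 2.** *Let $L=\log S(dn/k)$. Along any sequence of triples $(\mathcal H,n,k)$ with $d\le k\le n$ and $L/d\to\infty$,*

$$
W(\mathcal H,n,k)\sim\tfrac12\sqrt{1-e^{-2L/k}}.
$$

The class and its dimension may vary along the sequence. For a fixed class with $\mathfrak s=\infty$, the condition $L/d\to\infty$ says that $n/k\to\infty$, and then $L\sim\log S(n/k)$ by (5).

When $k/L\to\infty$, the minimax error is asymptotic to $\sqrt{L/(2k)}$, and the empirical FDR attains it. When $k$ is comparable to $L$, the estimator that we use shrinks the empirical FDR toward $1/2$.

For halfspaces in $\mathbb R^\nu$, the number of patterns of bounded size on $m$ points is at most a constant times $m^{\lfloor\nu/2\rfloor}$ [6]. On the moment curve, every set of $\lfloor\nu/2\rfloor$ points is a pattern. By (6), $\log S(m)\sim\lfloor\nu/2\rfloor\log m$, which gives the example in the introduction.

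*Proof.* We begin with the upper bound. Apply Theorem 1 with $k_0=k$. For $k'=xk\ge k$,

$$
A_{k'}\le A_k+\log(1+\log x)\le xA_k.
$$

Since $t_k$ is a positive, increasing, concave function of $A_k$, it follows that

$$
t_{k'}/k'\le t_k/k=(1+o(1))L/k.
$$

By passing to subsequences, assume that $L/k\to\tau\in[0,\infty]$. If $\tau=0$, use $\widehat{\mathcal R}_D$ and (2). If $\tau=\infty$, use the constant estimate $1/2$.

Otherwise put $w=\frac12\sqrt{1-e^{-2\tau}}$, and define $\theta$ by $\tanh\theta=2w$. At the point $(1/2,1/2+w)$, the convex function $\mathrm{kl}$ has value $\tau$ and gradient $(-2\theta,\sinh2\theta)$. It is also invariant under $(q,r)\mapsto(1-q,1-r)$. Therefore, with $c=2\theta/\sinh2\theta$,

$$
\mathrm{kl}(q\|r)\ge\tau+\sinh(2\theta)\Big(\big|r-\tfrac12-c(q-\tfrac12)\big|-w\Big).\tag{11}
$$

Let $k'=n_D(h)\ge k$. If $k'>k\tau/w^2$, use $\widehat{\mathcal R}_D(h)$, whose error is eventually below $w$ by (2). For the remaining $k'$, use $\frac12+c(\widehat{\mathcal R}_D(h)-\frac12)$. In that range $u_{k'}\to\infty$ by (5), and $k'\ge d$. So (3) supplies a pair $(q,r)$ within $o(1)$ of $(\widehat{\mathcal R}_D(h),\mathcal R_D(h))$ with $\mathrm{kl}(q\|r)\le\tau+o(1)$. By (11), the error is at most $w+o(1)$.

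For the lower bound, we extract a regular tree from the patterns.

**Lemma 4.** *Let $L=\log S(m)$, and suppose $u:=L/d\to\infty$. Eventually there exist a set $F$ with $|F|\le m$, a point $x_0\in F$, disjoint sets $F_1,\dots,F_p\subset F\setminus\{x_0\}$ with $p\le10d$, and a rooted tree of depth $p$ with the following properties.*

1. *Nodes of depth $j$ are sequences in $F_1\times\dots\times F_j$, and children extend their parents. Every node of depth $j-1$ has exactly $b_j$ children.*
2. *For every leaf $(x_1,\dots,x_p)$, the set $\{x_1,\dots,x_p\}$ belongs to $\mathcal H|_F$.*
3. *Put $\ell_j=\log b_j$, and call level $j$ active if $\ell_j\ge\sqrt u$. The sum $\Lambda$ of the $\ell_j$ over active levels satisfies $\Lambda\sim L$.*

*Proof.* Let $F$ attain $S(m)$. By (6), for some $p\le10d$ there are $e^{L-O(d)}$ patterns of size $p$. Eventually this forces $p\ge1$ and $|F|\ge20d$. So some $x_0$ lies in at most half of these patterns, and we discard those containing it.

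Split $F\setminus\{x_0\}$ at random into $p$ parts. A remaining pattern meets every part with probability $p!/p^p\ge e^{-p}$. Hence, for some splitting, such patterns form the leaves of a prefix tree with $e^{L-O(d)}$ leaves.

Prune this tree from the bottom up. Suppose $N$ nodes remain at depth $j$. Let $n_b$ count the nodes of depth $j-1$ with at least $b$ remaining children. Since

$$
\sum_{b\ge1}n_b=N\qquad\text{and}\qquad\sum_{b\ge1}\frac1{b(1+\log b)^2}\le2,
$$

some $b=b_j$ has $n_b\ge N/(2b_j(1+\ell_j)^2)$. Keep these $n_b$ nodes, each with exactly $b_j$ children. On reaching the root we obtain

$$
L-O(d)\le\sum_j\big(\ell_j+2\log(1+\ell_j)+\log2\big).
$$

Inactive levels contribute $O(d\sqrt u)=o(L)$, and active levels contribute $(1+o(1))\Lambda$. Conversely, $\Lambda\le L+O(d)$ by (6). $\square$

Put $u=L/d$. We may assume that $k\ge du^{3/4}$. Indeed, $W$ is nonincreasing in $k$, and a smaller $k$ can be replaced by $\lceil du^{3/4}\rceil$. This number is eventually at most $n$, because $u\le\log(en/k)$. By (5), the replacement changes $L$ by $O(d\log u)$. The claimed value tends to $1/2$ both before and after it.

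Take the tree of Lemma 4 with $m=dn/k$, and fix $\epsilon\in(0,1)$. For active $j$ put

$$
\kappa_j=(1+\epsilon)\frac{k\ell_j}{\Lambda},\qquad N_j=(1+\epsilon)\kappa_j.
$$

Then $\min_j\kappa_j\to\infty$. Also put

$$
\tau=\frac{\Lambda}{(1+\epsilon)^3k},\qquad a=\tfrac12\sqrt{1-e^{-2\tau}},\qquad\tanh\theta=2a.
$$

Note that $\theta=\tau+\log(1+2a)\le\tau+\sqrt{2\tau}$ and $N_j\tau=\ell_j/(1+\epsilon)$.

*A random distribution.* For each active $j$, independently *retain* each $x\in F_j$ with probability $1/\ell_j$, and give it an independent uniform sign $\sigma_x$. A retained point receives mass $\kappa_j/n$, with $\mathbf P(Y=0\mid X=x)=\frac12+a\sigma_x$. The remaining mass goes to $x_0$, with a fair label.

The expected total mass of the retained points is at most $(1+\epsilon)d/\Lambda=o(1)$. On the event that this total exceeds one, which has probability $o(1)$, put all the mass at $x_0$ instead.

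*Hidden signs.* Under the two signs, a string of $N$ labels at one point has probabilities $2^{-N}e^{-N\tau\pm\theta z}$, where $z$ is the number of zeros minus the number of ones. For a uniform string, $\mathbf E|z|\le\sqrt N$. So, by Jensen's inequality, when $N\le N_j$ the two laws share a common component of mass

$$
\omega_j:=\exp\big(-N_j\tau-\theta\sqrt{N_j}\big)=\exp\Big(-\frac{\ell_j}{1+\epsilon}-o(\ell_j)\Big).
$$

In particular, $b_j\omega_j/\ell_j\to\infty$ uniformly over the active levels.

Independently *flag* each point of an active $F_j$ with probability $\omega_j$. Draw the features, and call a flagged point *hidden* if it is observed at most $N_j$ times. Draw the labels at hidden points from the normalized common component. At unflagged points observed at most $N_j$ times, use the normalized remainder. At all other points, use the original law.

This produces a sample from $\mathbf P$. Moreover, reversing the signs of all hidden points leaves the joint law of the signs and the data unchanged.

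*A classifier that cannot be estimated.* Walk down the tree. At an active level, choose a child whose new point is retained, flagged and of positive sign, if there is one. In all other cases choose the first child. Different levels use disjoint points, so the search at level $j$ fails with probability

$$
\big(1-\omega_j/(2\ell_j)\big)^{b_j}=o(1).
$$

Let $h$ realize the leaf reached. The walk does not use the features. By Chebyshev's inequality, a successfully chosen point is therefore hidden with probability at least $1-1/(\epsilon^2\kappa_j)$.

We have $\sum_j\kappa_j=(1+\epsilon)k$. The expected sum of $\kappa_j$ over active levels whose chosen point is not retained, hidden and positive is $o(k)$. Thus, with probability $1-o(1)$, we have $n\mathbf P(h)=(1+\epsilon-o(1))k$, and hidden positive points carry a fraction $1-o(1)$ of this mass. Since $k\to\infty$, also $n_D(h)\ge k$ with probability $1-o(1)$.

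On these events, reversing the hidden signs changes $\mathcal R_D(h)$ by $(2-o(1))a$ and leaves the data unchanged. Any estimator errs by at least $(1-o(1))a$ under one of the two sign vectors. By symmetry, such an error has probability at least $1/2-o(1)>\delta$ on average over $\mathbf P$, and hence for some $\mathbf P$.

Finally, concavity of $1-e^{-x}$ gives

$$
a\ge(1-o(1))(1+\epsilon)^{-3/2}\cdot\tfrac12\sqrt{1-e^{-2L/k}}.
$$

Letting $\epsilon\to0$ completes the proof. $\square$

## 4. Strong Universal Consistency

Theorem 2 of [21] gives a consistent rule for $\mathcal E_\lambda=\mathcal R_{ND}+\lambda\mathcal R_D$, where $\lambda>0$. That rule uses finite classes of controlled growth and discards classifiers with few discoveries or nondiscoveries. The usual structural risk minimization argument, combined with Theorem 1, removes these restrictions.

Take $k_0=n$. Let $\phi_D(h)$ be the right side of (2) when this is below $1/2$, and let it be $\infty$ otherwise or when $n_D(h)=0$. On the event of Theorem 1, a finite penalty implies $\mathbf P(h)>0$. For if $\mathbf P(h)=0$, we could substitute for $\mathcal R_D(h)$ the endpoint of $[0,1]$ farther from $\widehat{\mathcal R}_D(h)$. Define $\phi_{ND}$ in the same way from the class of complements.

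**Corollary 2.** *Let $\mathcal H_1,\mathcal H_2,\dots$ be VC classes such that, for every $\mathbf P$, the infimum of $\mathcal E_\lambda$ over their union equals its infimum $\mathcal E_\lambda^*$ over all classifiers. Compute the penalties for $\mathcal H_j$ with $\delta=2^{-j}n^{-2}$. Let $\widehat h_n$ minimize*

$$
\widehat{\mathcal R}_{ND}(h)+\phi_{ND}(h)+\lambda\big[\widehat{\mathcal R}_D(h)+\phi_D(h)\big]
$$

*over all $j$ and $h\in\mathcal H_j$, to within $1/n$. Then $\mathcal E_\lambda(\widehat h_n)\to\mathcal E^*_\lambda$ almost surely.*

*Proof.* By Theorem 1 and the Borel–Cantelli lemma, almost surely, for all large $n$, all $j$ and all $h\in\mathcal H_j$,

$$
\mathcal E_\lambda(\widehat h_n)\le\mathcal E_\lambda(h)+2\phi_{ND}(h)+2\lambda\phi_D(h)+1/n.
$$

Fix $j$ and $h$ with $\mathcal E_\lambda(h)<\infty$. Its numbers of discoveries and nondiscoveries almost surely grow linearly, so both penalties tend to zero. Now let $\mathcal E_\lambda(h)$ approach $\mathcal E_\lambda^*$ along a sequence. $\square$

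## 5. Constraining FDR

The constrained rule in [21] may exceed its target FDR by twice the penalty. Here we require exact control and allow a procedure to abstain, much as in subgroup selection [20]. Call a procedure *valid* at level $\alpha$ if, under every $\mathbf P$, it outputs an $h\in\mathcal H$ with $\mathcal R_D(h)>\alpha$ with probability at most $\delta$.

Take $k_0=n$. For $k=n_D(h)\ge1$ define

$$
U(h):=\widehat{\mathcal R}_D(h)+\min\left\{\sqrt{\frac{t_k}{2k}},\ \sqrt{\frac d{u_kk}}+\max_{q,r}(r-q)\right\},
$$

where the maximum is over pairs satisfying the first two inequalities in (3). The *certification rule* outputs a classifier with $U(h)\le\alpha$, and abstains if there is none.

This rule is valid for every $n$ and every $\alpha<1$. Indeed, Theorem 1 gives $\mathcal R_D(h)\le U(h)$ when $\mathbf P(h)>0$, and $U(h)\ge1$ when $\mathbf P(h)=0$. Among the certified classifiers one may minimize $\widehat{\mathcal R}_{ND}+\phi_{ND}$. With probability at least $1-2\delta$, the output then has FDR at most $\alpha$, and FNDR at most $\mathcal R_{ND}(h)+2\phi_{ND}(h)$ for every certified $h$.

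It remains to ask when a certificate can be found. For $0\le\alpha'<\alpha$, let $\mathcal P(k,\alpha')$ be the set of distributions under which some $h\in\mathcal H$ has $\mathbf P(h)\ge k/n$ and $\mathcal R_D(h)\le\alpha'$.

**Theorem 3.** *Fix a VC class with $\mathfrak s=\infty$, and fix $\alpha,\delta,\epsilon\in(0,1)$. Let $k\ge1$ and $\alpha'\in[0,\alpha)$ depend on $n$, with $n/k\to\infty$. Put $L=\log S(n/k)$.*

*(a) If $k\,\mathrm{kl}(\alpha'\|\alpha)\ge(1+\epsilon)L$, the certification rule outputs a classifier with probability tending to one, uniformly over $\mathcal P(k,\alpha')$.*

*(b) If $k\,\mathrm{kl}(\alpha'\|\alpha)\le(1-\epsilon)L$, then every valid procedure outputs a classifier with probability at most $\delta+o(1)$ under some $\mathbf P\in\mathcal P(k,\alpha')$.*

The rule needs to know neither $k$ nor $\alpha'$. Below the threshold, no valid procedure does better in the worst case than ignoring the data and guessing with probability $\delta$.

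*Proof.* (a) Put $\eta=\alpha-\alpha'$. Since $\mathrm{kl}(\alpha'\|\alpha)\le\eta^2/(\alpha(1-\alpha))$, we have $k\eta^2\to\infty$. Let $h$ witness $\mathbf P\in\mathcal P(k,\alpha')$, and put $k'=n_D(h)$. By Chebyshev's inequality, with probability tending to one uniformly in $\mathbf P$,

$$
k'\ge(1-o(1))k,\qquad\widehat{\mathcal R}_D(h)\le\alpha'+o(\eta).
$$

On this event, (5) and $L\ge\log(\lfloor n/k\rfloor/2)$ give $t_{k'}\le(1+o(1))L$. If $k'\ge4k/(\alpha(1-\alpha))$, the first term in the definition of $U$ is eventually at most $\eta/2$. Then $U(h)\le\alpha$.

Otherwise $u_{k'}\to\infty$ and $\sqrt{d/(u_{k'}k')}=o(\eta)$. Suppose that $U(h)>\alpha$. Then there are $q=\widehat{\mathcal R}_D(h)+o(1)$ and $r$ with

$$
r-q\ge\alpha-\widehat{\mathcal R}_D(h)-o(\eta),\qquad\mathrm{kl}(q\|r)\le\frac{1+o(1)}{1+\epsilon}\,\mathrm{kl}(\alpha'\|\alpha).
$$

Put $q'=q+(\alpha'-\widehat{\mathcal R}_D(h))_+$. Then $q\le q'=\alpha'+o(1)$ and $r-q'\ge(1-o(1))\eta$. By monotonicity,

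$$
\mathrm{kl}(q\|r)\ge\mathrm{kl}\big(q'\,\|\,q'+(1-o(1))\eta\big)\sim\mathrm{kl}(\alpha'\|\alpha).
$$

To check the equivalence, pass to a subsequence on which $\eta$ converges. If the limit is positive, use continuity. If it is zero, both sides are asymptotic to $\eta^2/(2\alpha(1-\alpha))$. This contradicts the previous display, so $U(h)\le\alpha$.

(b) Take the tree of Lemma 4 with $m=n/k$. For active $j$, give each point of $F_j$ mass $\kappa_j/n$, where now $\kappa_j=k\ell_j/\Lambda\le k$. These masses total at most one, and the rest goes to $x_0$. Every leaf has mass exactly $k/n$.

Let $Q_0$ be the law of the sample when $\mathbf P(Y=0\mid X)\equiv\alpha$. If this constant were any number above $\alpha$, every output would violate the constraint. By continuity, a valid procedure therefore outputs a classifier with $Q_0$-probability at most $\delta$.

Let $Q_j$ be the law of the sample when a uniform leaf is drawn and the rate is lowered to $\alpha'$ at its first $j$ points. Then $Q_p$ is a mixture of sample laws from $\mathcal P(k,\alpha')$. Since $p\le10d$ is bounded, it suffices to show that $\|Q_j-Q_{j-1}\|_{\mathrm{TV}}\to0$, uniformly in $j$. The distance is zero at inactive levels.

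For active $j$, condition on the features and on the first $j-1$ points of the leaf. The likelihood ratio of $Q_j$ to $Q_{j-1}$ is then $b_j^{-1}\sum_xG_x$. Here $x$ runs over the $b_j$ possible next points, and $G_x$ is the likelihood ratio of $\alpha'$ to $\alpha$ for the labels at $x$. Under $Q_{j-1}$, the $G_x$ are conditionally independent with mean one. Truncated at $T=b_j^{1-\epsilon/2}$, each has variance at most $T$. Consequently, after averaging over the conditioning,

$$
\mathbf E\Big|b_j^{-1}\sum_xG_x-1\Big|\le\sqrt{T/b_j}+2\max_x\Pr\nolimits_x(G_x>T),
$$

where $\Pr_x$ denotes sampling with the rate lowered at $x$. The first term tends to zero.

Under $\Pr_x$, the variable $\log G_x$ is a sum of $n$ independent terms, with total mean

$$
\kappa_j\,\mathrm{kl}(\alpha'\|\alpha)\le(1-\epsilon+o(1))\ell_j.
$$

The second moment of the log likelihood ratio of one label is at most $C_\alpha\mathrm{kl}(\alpha'\|\alpha)$. Indeed, the ratio of these two quantities is continuous on $[0,\alpha)$ and tends to $2$ at $\alpha$. So $\log G_x$ has variance at most $C_\alpha\ell_j$. Since $\log T=(1-\epsilon/2)\ell_j$ and $\ell_j\to\infty$, Chebyshev's inequality shows that the second term also tends to zero. $\square$

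## 6. Conclusion

For a VC class, the cost of selecting a classifier that makes $k$ discoveries is governed by the labelings of about $dn/k$ points that make few discoveries. The logarithm of their number replaces the codelength in (1), with the same leading constant. It also determines the minimax error of FDR estimation and the threshold for exact FDR control.

The optimality results are first-order and worst-case. We have not optimized the constant $C$, and (1) may be numerically smaller for a small finite class. Theorem 2 does not give the constant when $L/d$ stays bounded, and Theorem 3 is proved only for a fixed class. Our least favorable distributions are discrete, so smaller penalties may be valid for particular feature distributions. It would be useful to have a penalty that adapts to the feature distribution and keeps the exact constant.
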